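# Decomposition and Completion of Sum-of-Squares Matrices via Commuting Projectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the chordal decomposition theorem for *sum-of-squares* (SOS) matrices due to Zheng, Fantuzzi and Papachristodoulou. A block-sparse Gram matrix assigns a subspace to each node of a graph, and nonadjacent nodes receive orthogonal subspaces. We enlarge these subspaces as far as possible and show that their projectors then commute if the graph has no chordless cycle. A common eigenbasis gives the decomposition. The argument starts from the definition of chordality and uses no elimination ordering, no induction and no decomposition theorem for constant matrices. The companion theorem on SOS completion follows by duality.

## I. Introduction

Decomposing a sparse positive semidefinite (PSD) matrix into small PSD pieces is a basic tool in large-scale optimization [1], [2]. For a small instance with polynomial entries, take

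$$
P(x)=\begin{bmatrix}2&2x&0\\2x&4x^2&2x^2\\0&2x^2&2x^2\end{bmatrix}=M(x)^{\mathsf T}M(x),\qquad
M(x)=\begin{bmatrix}1&2x&x\\1&0&-x\end{bmatrix}. \tag{1}
$$

The zero entries of $P$ arise from a cancellation between the two rows of $M$. An orthogonal change of basis leaves $M^{\mathsf T}M$ unchanged and removes the cancellation:

$$
\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}M(x)=\sqrt2\begin{bmatrix}1&x&0\\0&x&x\end{bmatrix}. \tag{2}
$$

The new rows split $P$ into two SOS matrices, one on the indices $\{1,2\}$ and one on $\{2,3\}$.

Zheng, Fantuzzi and Papachristodoulou [3, Theorem 3] proved that such a splitting exists whenever $P$ has a Gram matrix with a chordal block pattern. They replace each node by a block of nodes, cite the fact that the larger graph is again chordal, and apply the decomposition theorem for constant matrices [4], [5]. The simplest proofs of the latter that we know are Kakimura's [6] and the closely related one by Cholesky factorization [1, Section 9.2], [2, Appendices A and B]. Traced back to the definition of a chordal graph, this route has four stages:

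1. a shortest-path argument shows that minimal separators are cliques [7];
2. an induction yields simplicial vertices, and hence a perfect elimination ordering [7], [8];
3. another induction shows that elimination in this order preserves sparsity and positive semidefiniteness, allowing for zero pivots;
4. the result is transferred to block matrices, and then to SOS matrices [3].

In this paper, we keep one shortest-path argument, of the kind used in stage 1, and dispense with stages 2–4. The argument shows directly that certain projectors commute, and diagonalizing them produces a change of basis as in (2). Neither the block size nor the rank of the Gram matrix plays any role. The same lemma also gives the completion theorem [3, Theorem 4], without citing its constant counterpart [9].

The geometric language is standard. Orthogonal representations of graphs go back to Lovász [10], versions with subspaces appear in [11], and their connection with sparse PSD matrices is used in [4], [12]. The step that we have not found in earlier work is that a *maximal* representation of a chordal pattern has commuting projectors.

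Section II proves the lemma on chordal graphs, and Section III derives the two theorems from it. Section IV comments on matrix-valued SOS programs, and Section V concludes.

## II. Preliminaries on chordal graphs

### A. Chordal graphs

Throughout, $\mathcal G(\mathcal V,\mathcal E)$ is an undirected graph on $\mathcal V=\{1,\dots,r\}$, and $\mathcal E^*=\mathcal E\cup\{(i,i):i\in\mathcal V\}$. A *chord* of a path or cycle is an edge between two of its nodes that are not consecutive.

**Definition 1 (Chordal graph).** We call $\mathcal G$ chordal if it has no chordless cycle of length four or more.

A *clique* is a set $\mathcal C\subseteq\mathcal V$, possibly empty, with $\mathcal C\times\mathcal C\subseteq\mathcal E^*$. The inclusion-maximal cliques are denoted by $\mathcal C_1,\dots,\mathcal C_t$. The matrix $E_{\mathcal C}\in\mathbb R^{|\mathcal C|\times r}$ consists of the rows of $I_r$ indexed by $\mathcal C$.

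### B. Orthogonal subspaces on a chordal graph

Call a family of subspaces $U_1,\dots,U_r\subseteq\mathbb R^m$ a *representation* of $\mathcal G$ if

$$
U_i\perp U_j\quad\text{for all }(i,j)\notin\mathcal E^*. \tag{3}
$$

The *support* of a vector $w\in\mathbb R^m$ is the set $\{i: w\not\perp U_i\}$. For $S\subseteq\mathcal V$, let $U_S=\sum_{k\in S}U_k$, with $U_\emptyset=\{0\}$. Write $\Pi_S$ and $\Pi_i$ for the orthogonal projectors onto $U_S$ and $U_i$. Recall that two orthogonal projectors commute if their ranges are orthogonal or nested.

**Lemma 1.** *For every representation of a chordal graph, $\mathbb R^m$ has an orthonormal basis in which the support of each vector is a clique.*

*Proof.*

*Step 1 (Enlargement):* Enlarging the subspaces can only enlarge supports, and a subset of a clique is a clique. Since dimensions are bounded by $m$, we may therefore assume that no $U_i$ can be enlarged without violating (3). Let $X_i=\{k:(i,k)\notin\mathcal E^*\}$. The only constraint on $U_i$ is $U_i\perp U_{X_i}$, so maximality gives

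$$
\Pi_i=I-\Pi_{X_i}. \tag{4}
$$

*Step 2 (Commutation):* We show that $\Pi_i$ and $\Pi_j$ commute for $i\ne j$. For nonadjacent nodes this follows from (3). Let $i,j$ be adjacent, so that neither belongs to $X_i\cup X_j$.

Every connected component $K$ of the subgraph induced by $X_i\cup X_j$ is contained in $X_i$ or in $X_j$. Otherwise, this subgraph contains a path from a neighbour of $i$ to a neighbour of $j$. Take a shortest one, $a_0,\dots,a_\ell$. It has no chord, only $a_0$ is adjacent to $i$, and only $a_\ell$ is adjacent to $j$. Also $\ell\ge1$, since $X_i\cup X_j$ contains no common neighbour of $i$ and $j$. Thus $i,a_0,\dots,a_\ell,j$ is a chordless cycle of length at least four, a contradiction.

By (3), the spaces $U_K$ of different components are orthogonal. Hence

$$
\Pi_{X_i}=\sum_K\Pi_{K\cap X_i},\qquad \Pi_{X_j}=\sum_K\Pi_{K\cap X_j}.
$$

Each term of the first sum commutes with each term of the second. For different components their ranges are orthogonal. For the same component they are nested, because $K\cap X_i$ or $K\cap X_j$ is all of $K$. By (4), $\Pi_i$ and $\Pi_j$ commute.

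*Step 3 (Diagonalization):* Commuting symmetric matrices have a common orthonormal eigenbasis. A common eigenvector $w$ of the $\Pi_i$ either lies in $U_i$ or is orthogonal to it, for each $i$. If $i$ and $j$ are in its support, then $0\ne w\in U_i\cap U_j$, and (3) forces $(i,j)\in\mathcal E^*$. ∎

## III. Decomposition and completion of SOS matrices

### A. SOS matrices and Gram matrices

Let $v(x)$ be the column vector of the $N=\binom{n+d}{d}$ monomials of degree at most $d$ in $x\in\mathbb R^n$.

**Definition 2 (SOS matrix).** The set $\Sigma^r_{n,2d}$ consists of all products $P=M^{\mathsf T}M$, where $M$ has $r$ columns and its entries are real polynomials of degree at most $d$.

A *Gram matrix* of $P=(p_{ij})$ is a PSD matrix $Q$ with $N\times N$ blocks satisfying $p_{ij}=v^{\mathsf T}Q_{ij}v$. Factorizations and Gram matrices are related by

$$
M(x)=\begin{bmatrix}L_1v(x)&\cdots&L_rv(x)\end{bmatrix},\qquad Q_{ij}=L_i^{\mathsf T}L_j,\qquad L_i\in\mathbb R^{m\times N}. \tag{5}
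$$

Given $M$, the coefficients of its columns define the $L_i$, and hence a Gram matrix of $M^{\mathsf T}M$. Given a Gram matrix $Q$ of $P$, any factorization $Q=L^{\mathsf T}L$ with $L=[L_1\ \cdots\ L_r]$ defines an $M$ with $P=M^{\mathsf T}M$. In particular, $P$ is SOS exactly when it has a Gram matrix.

### B. Decomposition of sparse SOS matrices

The decomposition theorem concerns the set

$$
\widetilde\Sigma^r_{n,2d}(\mathcal E,0)=\big\{P: P\text{ has a Gram matrix with }Q_{ij}=0\text{ for all }(i,j)\notin\mathcal E^*\big\}. \tag{6}
$$

**Theorem 1 (SOS matrix decomposition [3, Theorem 3]).** *Suppose that $\mathcal G$ is chordal. A polynomial matrix $P$ belongs to $\widetilde\Sigma^r_{n,2d}(\mathcal E,0)$ if and only if*

$$
P(x)=\sum_{k=1}^tE_{\mathcal C_k}^{\mathsf T}P_k(x)E_{\mathcal C_k}\quad\text{for some }P_k\in\Sigma^{|\mathcal C_k|}_{n,2d}. \tag{7}
$$

*Proof.* $\Rightarrow$: Take $Q$ as in (6) and factor it as in (5). Since $L_i^{\mathsf T}L_j=0$ for $(i,j)\notin\mathcal E^*$, the column spaces $U_i=\operatorname{range}L_i$ form a representation of $\mathcal G$. Let $w_1,\dots,w_m$ be the basis from Lemma 1. As $\sum_aw_aw_a^{\mathsf T}=I$, we have

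$$
P=\sum_{a=1}^m(w_a^{\mathsf T}M)^{\mathsf T}(w_a^{\mathsf T}M).
$$

The $i$-th entry of the row $w_a^{\mathsf T}M$ is $w_a^{\mathsf T}L_iv$. It has degree at most $d$, and it vanishes unless $i$ is in the support of $w_a$, which is a clique. Assign each term to one maximal clique containing that support. Collecting the terms assigned to each $\mathcal C_k$ gives (7).

$\Leftarrow$: Write $P_k=M_k^{\mathsf T}M_k$ and stack the matrices $M_kE_{\mathcal C_k}$ to obtain $M$ with $P=M^{\mathsf T}M$. If $(i,j)\notin\mathcal E^*$, no row of $M$ is nonzero in both positions $i$ and $j$. Hence $Q_{ij}=L_i^{\mathsf T}L_j=0$ in (5). ∎

*Remark.* Condition (6) is the one used in the proof in [3]. The definition displayed there instead requires $P$ to vanish outside $\mathcal E^*$ and $Q_{ij}=0$ whenever $p_{ij}\equiv0$. The two agree when $\mathcal E$ is the exact sparsity pattern of $P$. In general the displayed definition gives a subset of (6), so the implication $\Rightarrow$ covers it too. The implication $\Leftarrow$ can fail for that subset (see Section IV), so (6) is the reading under which the equivalence holds.

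The proof gives the following construction:

1. Factor $Q=L^{\mathsf T}L$ and set $U_i=\operatorname{range}L_i$.
2. Visit each node once, in any order, and replace $U_i$ by $U_{X_i}^{\perp}$.
3. Diagonalize the projectors $\Pi_i$ simultaneously, and group the rows $w_a^{\mathsf T}M$ by cliques.

One pass suffices in step 2. Each replacement preserves (3) and shrinks no subspace. After node $i$ has been visited, $U_{X_i}$ equals $U_i^\perp$ and must remain inside it, so (4) persists.

For example (1), the spaces $U_1,U_2,U_3$ are the lines spanned by $(1,1)$, $(1,0)$ and $(1,-1)$. The projector onto $U_2$ commutes with neither of the others, which shows why enlargement is needed. Step 2 replaces $U_2$ by $\mathbb R^2$, and step 3 returns (2).

### C. Completion of sparse SOS matrices

Now suppose that polynomials $p_{ij}=p_{ji}$ are prescribed only for $(i,j)\in\mathcal E^*$. An *SOS completion* is a matrix in $\Sigma^r_{n,2d}$ with these entries. Each submatrix $P_k=(p_{ij})_{i,j\in\mathcal C_k}$ is fully prescribed, and we index the blocks of its Gram matrices by the nodes of $\mathcal C_k$.

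**Theorem 2 (SOS matrix completion [3, Theorem 4]).** *Suppose that $\mathcal G$ is chordal. An SOS completion exists if and only if $P_k\in\Sigma^{|\mathcal C_k|}_{n,2d}$ for all $k$, with Gram matrices $Q^{(k)}$ that can be chosen to satisfy*

$$
Q^{(k)}_{ij}=Q^{(l)}_{ij}\quad\text{whenever }i,j\in\mathcal C_k\cap\mathcal C_l. \tag{8}
$$

The proof combines Lemma 1 with the standard duality between decomposition and completion [1, Chapter 10].

*Proof.* $\Rightarrow$: Take a Gram matrix of the completion, and let $Q^{(k)}$ be its principal block submatrix on $\mathcal C_k$.

$\Leftarrow$: Equip the symmetric $rN\times rN$ matrices with the trace inner product. Let $\mathcal S$ be the subspace of those whose blocks vanish outside $\mathcal E^*$, and let $\pi$ be the orthogonal projection onto $\mathcal S$. By (8), some $Z\in\mathcal S$ has $Q^{(k)}$ as its principal block submatrix on $\mathcal C_k$ for every $k$. It suffices to find $Q\succeq0$ with $\pi(Q)=Z$. Every pair in $\mathcal E^*$ lies in a maximal clique, so $(v^{\mathsf T}Q_{ij}v)_{i,j}$ is then an SOS completion.

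The convex cone $\{\pi(Q):Q\succeq0\}$ is closed, because $\pi$ preserves the trace and the PSD matrices with trace at most a given constant form a compact set. If $Z$ is outside this cone, separation in $\mathcal S$ gives $Y\in\mathcal S$ with

$$
\langle Y,Z\rangle<0\le\langle Y,\pi(Q)\rangle=\langle Y,Q\rangle\quad\text{for all }Q\succeq0.
$$

Thus $Y\succeq0$, say $Y=L^{\mathsf T}L$ with $L=[L_1\ \cdots\ L_r]$. The ranges of the $L_i$ form a representation of $\mathcal G$. Lemma 1 gives $Y=\sum_ay_ay_a^{\mathsf T}$, where the nonzero blocks of each $y_a=L^{\mathsf T}w_a$ are indexed by a clique. Since every $Q^{(k)}$ is PSD, we obtain $\langle Y,Z\rangle=\sum_ay_a^{\mathsf T}Zy_a\ge0$, a contradiction. ∎

## IV. Application to matrix-valued SOS programs

In an SOS program, Theorem 1 replaces a block-sparse Gram matrix of order $rN$ by Gram matrices of orders $|\mathcal C_k|N$, as proposed in [3]. The proof also shows that the certificate needs no additional squares. Taking $m=\operatorname{rank}Q$ in (5), the matrices $P_k$ use $m$ terms in total. For constant matrices, this is Kakimura's rank statement [6].

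Requiring a block-sparse Gram matrix is nevertheless a restriction. The following variant of [13, Example 2.2] shows this exactly:

$$
P(x)=\begin{bmatrix}1+x^2&1&0\\1&1&x\\0&x&1+x^2\end{bmatrix}
=\begin{bmatrix}1&1&x\\x&0&-1\end{bmatrix}^{\mathsf T}\begin{bmatrix}1&1&x\\x&0&-1\end{bmatrix}.
$$

Suppose that $P$ had a Gram matrix with $Q_{13}=0$. Theorem 1, applied to the path with cliques $\{1,2\}$ and $\{2,3\}$, would give a polynomial $c(x)$ for which

$$
\begin{bmatrix}1+x^2&1\\1&c\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1-c&x\\x&1+x^2\end{bmatrix}
$$

are SOS. Their determinants, $(1+x^2)c-1$ and $1-(1+x^2)c$, would both be nonnegative. Hence $(1+x^2)c\equiv1$, which is impossible.

This example also justifies the remark after Theorem 1. On the complete graph with three nodes, $P$ trivially has the form (7). Yet none of its Gram matrices has a zero block at the zero entry $p_{13}$.

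## V. Conclusion

We have derived the decomposition and completion theorems of [3] from one fact: the projectors of a maximal representation of a chordal graph commute. Chordality enters once, to exclude a chordless cycle through a given edge. Beyond this, the decomposition theorem needs only the factorization $Q=L^{\mathsf T}L$ and simultaneous diagonalization. Setting $d=0$ recovers the classical decomposition and PSD completion theorems [4], [5], [9].

The gain is in the proof, and we claim no computational advantage. Sparse Cholesky factorization along a perfect elimination ordering remains the natural way to compute a decomposition.
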